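\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\pen}{pen}
\DeclareMathOperator{\rem}{rem}
\DeclareMathOperator{\artanh}{artanh}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bq}{\boldsymbol{q}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cI}{\mathcal{I}}

\title{High-dimensional changepoint estimation with data missing not at random: a sharp threshold and the exact minimax error}
\author{Claude}
\date{Autonomous unpublished manuscript}

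\begin{document}
\maketitle

\begin{abstract}
We study the location of a change in mean in a high-dimensional Gaussian sequence whose entries are missing not at random. The missingness mechanism is constant over time, but is unknown and may depend on all coordinates, observed or not. We measure its departure from heterogeneous random missingness by the largest eigenvalue $\lambda$ of a normalised matrix of pairwise deletion probabilities. There is a sharp threshold at $\lambda=2\bar q/\pi$, where $\bar q$ is the signal-weighted observation probability. Below it, the change can be located at the same rate as if the data were missing completely at random, although the means themselves are not identifiable. Above it, any small change that is spread over many coordinates can be hidden exactly, by deleting a vanishing fraction of the entries. For such changes we also determine the minimax localisation error, with its leading constant, at every $\lambda$ below the threshold. It is given by the value of a game, in which Huber's clipped score meets a least favourable mechanism built from a Metropolis reflection. One rank-based convex procedure attains these bounds without knowing any of the parameters. Under self-masking of arbitrary form, including censoring, the same procedure is asymptotically as accurate as an oracle that knows the mechanism.
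\end{abstract}

\textit{Key words}: changepoint estimation; missing not at random; high-dimensional data; least favourable distribution; phase transition

\section{Introduction}

When many variables are recorded over time, the gaps in the record are often related to the values that would have filled them. Instruments saturate, one extreme reading disables neighbouring sensors, and respondents withhold unfavourable answers. Such data are missing not at random (MNAR), in the terminology that goes back to \citet{rubin}. Without a model for the missingness, even their mean is not identifiable, and the model can rarely be checked.

\citet{fws} asked how missingness and signal interact to determine the difficulty of locating a sparse change $\theta$ in a high-dimensional mean. They answered the question when coordinate $j$ is observed with probability $q_j$ independently of everything else, so that the data are missing completely at random (MCAR). The governing quantity is then $\|\theta\|_{2,\bq}^2=\sum_jq_j\theta_j^2$. In their Section~5 they point out that data-dependent missingness can make the problem impossible, that censoring may leave it solvable, and they advise modelling the mechanism case by case.

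Our aim is to find the boundary between the solvable and the impossible, and the best accuracy available on the solvable side, when no model is supplied. There is a reason to expect more here than in mean estimation. If the same mechanism acts before and after the change, then the biases that it causes on the two sides are nearly equal. A change much smaller than either bias may therefore remain visible.

Section~\ref{Sec:Method} introduces a procedure, which we call \texttt{MissRank}. It fits a sparse additive classifier to the two ends of the series, and uses it to form a confidence set for the changepoint. It involves neither imputation nor an estimate of the mechanism.

Section~\ref{Sec:Theory} contains the main results. We start from the MCAR model above and let an arbitrary mechanism delete further entries, with a budget $\lambda$ on the second moments of the deletions. Write $\bar q=\|\theta\|_{2,\bq}^2/\|\theta\|_2^2$. Theorem~\ref{Thm:Rate} is a finite-sample bound showing that the MCAR rate survives whenever $\lambda<2\bar q/\pi$. Theorem~\ref{Thm:Hide} shows that the constant $2/\pi$ is sharp: just above it, the observed data can have exactly the same distribution before and after the change. Theorem~\ref{Thm:Exact} describes the whole transition. For weak changes spread over many coordinates, the minimax error at confidence level $1-\delta$ is asymptotic to
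\[
\frac{4\sigma^2\log(1/\delta)}{I(\lambda,\bar q)\,\|\theta\|_2^2},
\]
where $\sigma^2$ is the noise variance and $I$ is an explicit function, which falls from $\bar q$ at $\lambda=0$ to zero at the threshold. Theorem~\ref{Thm:Self} treats self-masking, for which no budget is needed. Section~\ref{Sec:Ext} discusses extensions and limitations. The proofs are in Section~\ref{Sec:Proofs}, and auxiliary lemmas are in the Appendix.

Other work on changepoints with missing data includes \citet{xie}, \citet{lkb} and \citet{ek}. \citet{liuchen} give permutation tests for a change in the law of the observed data, and remark that missingness may weaken or hide a change in the complete data. Our results quantify both effects. Model-free approaches to MNAR data have concentrated on parameter estimation. In the realisable contamination model of \citet{ma}, a fraction of the records have arbitrary missingness. Accurate mean estimation is then possible, but may need exponentially many observations \citep{verchand,caramanis}. For adversaries that delete or corrupt individual entries, \citet{liupark} and \citet{diak} obtain estimation errors that do not vanish with the sample size. The closest result to our threshold that we know of is due to \citet{delgosha}. They classify a Gaussian vector with $k$ equally informative coordinates, and show that the problem breaks down when about $\sqrt{k}$ of them are corrupted, up to logarithmic factors. Their adversary sees the class label, which corresponds here to a mechanism that changes at the changepoint. We are not aware of an earlier sharp threshold, or of an exact minimal Fisher information, for coordinatewise deletion by an unrestricted mechanism. Theorem~\ref{Thm:Exact} can be read as a missing data counterpart of the minimax theorem of \citet{huber}.

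We end with some notation. Let $[n]=\{1,\ldots,n\}$, let $x_\pm=\max(\pm x,0)$ and let $\circ$ be the entrywise product. For $u\in\R^p$, put $\|u\|_{2,\bq}^2=\sum_jq_ju_j^2$. The standard normal density and distribution function are $\phi$ and $\Phi$. For $c\geq0$, Huber's score is $\chi_c(x)=\max\{-c,\min(x,c)\}$, and $e_r(c)=\int(|x|-c)_+^r\phi(x)\,dx$. We write $a_n\sim b_n$ if $a_n/b_n\to1$.

\section{\texttt{MissRank} methodology}
\label{Sec:Method}

Let $X_1,\ldots,X_n$ be independent, with
\begin{equation}
\label{Eq:Model}
X_t\sim\mathcal N_p(\mu^{(0)},\sigma^2I_p)\ \text{ for }t\leq z,\qquad X_t\sim\mathcal N_p(\mu^{(1)},\sigma^2I_p)\ \text{ for }t>z,
\end{equation}
where $z\in[n-1]$ and $\theta=\mu^{(1)}-\mu^{(0)}\neq0$. Let $\cS$ be the support of $\theta$, and put
\[
k=|\cS|,\qquad\vartheta=\|\theta\|_2/\sigma,\qquad v=\theta/\|\theta\|_2,\qquad\tau=\min(z,n-z)/n.
\]
A \emph{mechanism} is a Markov kernel $K$ from $\R^p$ to $\{0,1\}^p$. Given the data, the vectors $\omega_t\sim K(X_t,\cdot)$ are drawn independently, and we observe $Y_t=(X_t\circ\omega_t,\omega_t)$. We write $X,\omega,Y$ for a generic column, and $X_j,\omega_j$ for its coordinates. Expectations for a column before and after the change are $\E_0$ and $\E_1$, their average is $\bar\E$, and $\E_*$ is the expectation when the mean is $\bar\mu=(\mu^{(0)}+\mu^{(1)})/2$. The corresponding probabilities are $\PP_0,\PP_1,\bar\PP,\PP_*$, and the laws of $Y$ under $\PP_0$ and $\PP_1$ are $Q_0$ and $Q_1$.

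Since $\bar\mu$ cannot be estimated, we cannot centre the data. Instead we allow every centring. For $j\in[p]$ and $a\in[-\infty,\infty)$, let
\[
h_{j,a}(Y)=\omega_j\bigl(2\cdot\one\{X_j>a\}-1\bigr),\qquad h_{0,a}(Y)=1.
\]
Let $\cF$ consist of the functions $f=\sum_{j=0}^p\int h_{j,a}\,d\nu_j(a)$, where $\nu_0,\ldots,\nu_p$ are finite signed measures. We regard the representation as part of $f$, and write $|f|_j$ for the total variation norm of $\nu_j$. These are additive functions of bounded variation, as in \citet{petersen}.

We fit $f$ with the loss $\varphi(x)=\sqrt{1+x^2}-x$, known in classification as the Matsushita loss \citep{nock}. It is convex and 2-Lipschitz, and
\begin{equation}
\label{Eq:Loss}
\varphi(x)\varphi(-x)=1,\qquad\varphi(x)\leq1-x+x^2/2.
\end{equation}
As in \citet{catoni}, these two properties yield exponential bounds from two moments.

Fix $\delta\in(0,1)$ and let $L=\log(14pn/\delta)$. For $m\leq n/2$, call the first $m$ and last $m$ columns the training columns. Let $N_j$ count their observed entries in row $j$, with $N_0=2m$, and put $\|f\|_{\hat w}=m^{-1}\sum_{j=0}^p\sqrt{L(N_j+L)}\,|f|_j$. With $C_0$ the universal constant of Lemma~\ref{Lem:Dev}, define
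\begin{equation}
\label{Eq:Risks}
\begin{aligned}
\hat R_0(f)&=\frac1m\sum_{t\leq m}\varphi\bigl(-f(Y_t)\bigr)+C_0\bigl(\|f\|_{\hat w}+1/m\bigr),\\
\hat R_1(f)&=\frac1m\sum_{t>n-m}\varphi\bigl(f(Y_t)\bigr)+C_0\bigl(\|f\|_{\hat w}+1/m\bigr).
\end{aligned}
\end{equation}
Let $\hat f$ minimise $\hat R_0+\hat R_1$ over $\cF$. Rounding $a$ down to an observed training value in row $j$, or to $-\infty$, does not alter $h_{j,a}$ on the training columns. We use only these values of $a$, so $\hat f$ solves an $\ell_1$-penalised convex problem in at most $(2m+1)p+1$ variables. For $x>1$, let $\cC_m(x)$ be the set of $s\in\{m,\ldots,n-m\}$ for which
\begin{equation}
\label{Eq:Set}
\max_{m\leq t\leq s}\prod_{i=t+1}^s\frac{\varphi(-\hat f(Y_i))}{\hat R_0(\hat f)}<x\quad\text{and}\quad\max_{s\leq t\leq n-m}\prod_{i=s+1}^t\frac{\varphi(\hat f(Y_i))}{\hat R_1(\hat f)}<x.
\end{equation}
Confidence sets for a changepoint based on test inversion are classical \citep{siegmund}. Learned scores and test martingales have recently been used for this purpose by \citet{hore} and \citet{saha}. The point of~\eqref{Eq:Set} is that its diameter is controlled by the objective that $\hat f$ minimises. Algorithm~\ref{Alg} doubles $m$ until the training columns come close to the changepoint.

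\begin{algorithm}[htbp]
\KwIn{$Y_1,\ldots,Y_n$ and $\delta\in(0,1)$}
\For{$m=1,2,4,\ldots$ with $m\leq n/2$}{
Compute $\hat f$ and $\cC_m(e^L)$\;
Leave the loop if $\min(s,n-s)\leq3m$ for all $s\in\cC_m(e^L)$\;}
$\hat z\leftarrow$ midpoint of the smallest and largest elements of $\cC_m(8/\delta)$, or $1$ if it is empty\;
\KwOut{$\hat z$}
\caption{\label{Alg}The \texttt{MissRank} algorithm}
\end{algorithm}

\section{Theoretical guarantees}
\label{Sec:Theory}

We begin with an oracle inequality that holds for every mechanism. Let $r_j=\bar\PP(\omega_j=1)$, $r_0=1$ and $\zeta=L/(n\tau)$, and define
\[
J(f)=\frac12\bigl(\E_1f-\E_0f-\bar\E f^2\bigr),\qquad\pen(f)=\zeta+\sum_{j=0}^p\bigl(\sqrt{r_j\zeta}+\zeta\bigr)|f|_j.
\]

\begin{proposition}
\label{Prop:Oracle}
There is a universal constant $C_1$ such that, if $J^*=\sup_{f\in\cF}\{J(f)-C_1\pen(f)\}$ is positive, then the output of Algorithm~\ref{Alg} satisfies
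\[
\PP\biggl\{|\hat z-z|\leq\frac{\log(8/\delta)}{2J^*}\biggr\}\geq1-\delta.
\]
\end{proposition}

The question is how small a mechanism can make $J^*$. For $\bq\in(0,1]^p$ and $\lambda\geq0$, let $\cK(\bq,\lambda)$ be the class of mechanisms of the form $\omega=B-D$, with the following ingredients. The coordinates $B_j\sim\mathrm{Bern}(q_j)$ are independent of each other and of $X$. The \emph{deletion vector} $D\in\{0,1\}^p$ satisfies $D\leq B$ and is drawn from an arbitrary kernel given $(X,B)$, subject only to
\begin{equation}
\label{Eq:Budget}
\bar\E\biggl(\sum_{j\in\cS}u_jD_j\biggr)^2\leq\lambda\|u\|_{2,\bq}^2\quad\text{for all }u\in\R^p.
\end{equation}
Equivalently, the matrix with entries $\bar\PP(D_j=D_l=1)/\sqrt{q_jq_l}$, for $j,l\in\cS$, has largest eigenvalue at most $\lambda$. Deletions outside $\cS$ are unrestricted.

The case $D=0$ is the model of \citet{fws}. At the other extreme, \emph{every} mechanism belongs to $\cK(\one_p,\lambda)$ for some $\lambda$. The matrix then consists of the probabilities that two entries are both missing, which can be estimated from the observed data. Two bounds are useful. If $\bq=\one_p$, each entry is missing with probability at most $\epsilon$, and each pair with probability at most $\epsilon^2$, then we may take $\lambda=\epsilon+(k-1)\epsilon^2$. If at most $d$ entries of a column are ever deleted and $\bar\PP(D_j=1\mid B_j=1)\leq\epsilon$ for all $j$, then we may take $\lambda=d\epsilon$.

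Following \citet{fws}, we call $\bar q=\|\theta\|_{2,\bq}^2/\|\theta\|_2^2$ the signal-weighted observation probability.

\begin{theorem}
\label{Thm:Rate}
Let $\eta\in(0,1]$, and let the mechanism belong to $\cK(\bq,\lambda)$ with $\lambda\leq(1-\eta)^2\,2\bar q/\pi$. Put $H=\sum_jq_j\min(\theta_j^2/\sigma^2,1)$. There is a universal constant $C$ such that, if $n\tau\eta^2H\geq CkL$, then
\[
\PP\biggl\{|\hat z-z|\leq\frac{C\log(8/\delta)}{\eta^2\min(H,1)}\biggr\}\geq1-\delta.
\]
\end{theorem}

If $\|\theta\|_\infty\leq\sigma$ and $H\leq1$, then for fixed $\eta$ and $\delta$ the error is of order $\sigma^2/\|\theta\|_{2,\bq}^2$. This is the order of the MCAR lower bound of \citet[Theorem~3]{fws}. For example, suppose that $k=10$, each entry is missing with probability $0.2$, and each pair with probability at most $0.04$. Then $\lambda=0.56<2/\pi$, and the complete-data rate is attained whatever the cause of the missingness.

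Time invariance is essential. If different mechanisms were allowed on the two sides, then independent deletions could reduce both marginal densities of each coordinate to their minimum. This gives $Q_0=Q_1$ with $\lambda\leq\vartheta+\vartheta^2$, so any positive budget would hide all small changes. For the same reason, the means are not identifiable for any $\lambda>0$. A single mechanism needs a budget of at least $2\bar q/\pi$, however small the change. The next result shows that this budget is also enough.

\begin{theorem}
\label{Thm:Hide}
For all $\epsilon,\vartheta_0>0$ there is $\iota_0>0$ with the following property. If $\vartheta\leq\vartheta_0$ and $\|v\|_\infty\leq\iota_0$, then for every $\bq$ there is a mechanism in $\cK(\bq,\lambda)$, where
\[
\lambda=\frac{2\bar q}{\pi}\Bigl(1+\frac{\vartheta^2}{4}\Bigr)+\epsilon,
\]
for which $Q_0=Q_1$ and $\max_j\bar\PP(D_j=1)\leq\epsilon$.
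\end{theorem}

Under this mechanism the law of the observed data does not depend on $z$, so no sample size helps. When $\bq=\one_p$, a small change of equal size in $k$ coordinates is hidden by deleting about $\sqrt{2k/\pi}$ entries per column, in root mean square.

We now determine the exact cost of a budget below the threshold. Consider a sequence of problems indexed by $n$, along which all parameters may vary. Let $\mathcal Z=\{z:\min(z,n-z)\geq n\tau_0\}$ with $\tau_0\in(0,1/4]$, and assume that
\begin{equation}
\label{Eq:Regime}
\vartheta\to0,\qquad\delta\to0,\qquad\frac{n\tau_0\vartheta^2}{kL}\to\infty.
\end{equation}
For an estimator $\tilde z$ and a class $\cK$ of mechanisms, define
\[
\cR(\tilde z,\cK)=\inf\Bigl\{r\geq0:\sup_{K\in\cK}\max_{z\in\mathcal Z}\PP(|\tilde z-z|>r)\leq\delta\Bigr\},\qquad\cR^*(\cK)=\inf_{\tilde z}\cR(\tilde z,\cK).
\]
The estimators in the last infimum may use $\mu^{(0)},\mu^{(1)},\sigma$ and $\cK$. Let $S=v^\top(X-\bar\mu)/\sigma$ and
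\[
\cI(K)=\E_*\bigl\{\E_*(S\mid Y)^2\bigr\}.
\]
This is the fraction of the Fisher information at $\bar\mu$, in direction $v$, that survives the mechanism. Finally, for $\rho\in(0,1]$, put
\begin{equation}
\label{Eq:I}
I(\lambda,\rho)=1-\inf_{c\geq0}\Psi(c)^2,\qquad\Psi(c)=\sqrt{1-\rho+\rho\,e_2(c)}+c\sqrt{\lambda\rho}.
\end{equation}
By Lemma~\ref{Lem:I}, $I(0,\rho)=\rho$, and $I(\lambda,\rho)>0$ if and only if $\lambda<2\rho/\pi$.

\begin{theorem}
\label{Thm:Exact}
Assume~\eqref{Eq:Regime}, that $\|v\|_\infty\to0$ and that $\bar q\to\rho\in(0,1]$. Fix $\lambda\geq0$ and let $\cK=\cK(\bq,\lambda)$.
\begin{enumerate}
\item[(a)] If $\lambda<2\rho/\pi$, then $\inf_{K\in\cK}\cI(K)\to I(\lambda,\rho)$, and
\[
\cR(\hat z,\cK)\sim\cR^*(\cK)\sim\frac{4\sigma^2\log(1/\delta)}{I(\lambda,\rho)\,\|\theta\|_2^2}.
\]
\item[(b)] If $\lambda>2\rho/\pi$, then for all large $n$ there is a mechanism in $\cK$ with $Q_0=Q_1$.
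\end{enumerate}
\end{theorem}

The upper bound in (a) does not use the condition $\|v\|_\infty\to0$. The lower bound is proved for a single mechanism, so it holds even if that mechanism is disclosed. Thus \texttt{MissRank} is asymptotically minimax, including the constant, simultaneously for all $\lambda$ below the threshold.

The proof exhibits an asymptotic saddle point. Take $\sigma=1$ and $\bar\mu=0$, and let $c$ minimise $\Psi$. The statistician uses $g=\sum_jv_j\omega_j\chi_c(X_j)$. The least favourable mechanism deletes a few entries with $|X_j|>c$, chosen so as to conceal the sign of the part of $S$ that $g$ does not use. For $\rho=1$, formula~\eqref{Eq:I} gives the following values.
\begin{center}
\begin{tabular}{lcccccc}
\hline
Budget $\lambda$&0&0.025&0.075&0.184&0.373&$2/\pi$\\
Clipping level $c$&$\infty$&2&1.5&1&0.5&0\\
Efficiency $I(\lambda,1)$&1&0.82&0.61&0.33&0.09&0\\
\hline
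\end{tabular}
\end{center}
Near the threshold the optimal score becomes a weighted sign statistic. This explains why the threshold involves the familiar efficiency $2/\pi$ of the sign test.

The least favourable mechanism coordinates its deletions across rows. Without such coordination there is no threshold. Call a mechanism \emph{self-masking} if $\omega_1,\ldots,\omega_p$ are independent given $X$, and $\PP(\omega_j=1\mid X)$ is an arbitrary function of $X_j$.

\begin{theorem}
\label{Thm:Self}
Let $K$ be self-masking, and put $q_j=\PP_*(\omega_j=1)$. Then $\cI(K)\geq(\pi/6)\sum_jv_j^2q_j^3$. If $K$ censors each coordinate on one side of a threshold, then $\cI(K)\geq\sum_jv_j^2q_j$. For any sequence of self-masking mechanisms with $\liminf\cI(K)>0$, we have under~\eqref{Eq:Regime} that
\[
\cR(\hat z,\{K\})\sim\cR^*(\{K\})\sim\frac{4\sigma^2\log(1/\delta)}{\cI(K)\,\|\theta\|_2^2}.
\]
\end{theorem}

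In this regime, therefore, nothing is gained by knowing a self-masking mechanism. Moreover, the censoring example of \citet{fws} is at least as easy as MCAR missingness at the same rates.

\section{Extensions}
\label{Sec:Ext}

Algorithm~\ref{Alg} depends only on the missingness pattern and on the ordering of the observed values within each row. All of the results therefore remain true if each coordinate is passed through an unknown, strictly increasing function. In particular, the rows may have different unknown variances, with $\theta_j/\sigma$ replaced by $\theta_j/\sigma_j$. Proposition~\ref{Prop:Oracle} uses no Gaussian assumption at all.

Some questions remain. The threshold is sharp as $\vartheta\to0$, but for fixed $\vartheta$ our results leave a factor $1+\vartheta^2/4$ between the two sides. We do not claim that the sample size conditions are the weakest possible, and we have not optimised $C_0$. The budget~\eqref{Eq:Budget} charges heavily for the occasional loss of a whole column, and other budgets may have other thresholds. For a symmetric noise density with score $\psi$, we expect $2/\pi$ to be replaced by $(\E|\psi|)^2/\E\psi^2$, but have not proved this. Correlated noise and multiple changepoints are also left open.

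\section{Proof of main results}
\label{Sec:Proofs}

\subsection{Proof of Proposition~\ref{Prop:Oracle}}

Let $m\leq n\tau$ be a power of two. Write $R_0(f)=\E_0\varphi(-f)$ and $R_1(f)=\E_1\varphi(f)$, and let $\|f\|_w$ and the event $\mathcal E_m$ be as in Lemma~\ref{Lem:Dev}. We first prove coverage, then bound the diameter, and finally examine the stopping rule.

Comparison with $f=0$ gives $\|\hat f\|_{\hat w}\leq1/C_0\leq1/2$. On $\mathcal E_m$ we therefore have $\|\hat f\|_w\leq1$, and hence $\hat R_i(\hat f)\geq R_i(\hat f)$ for $i=0,1$. The event $\mathcal E_m$ depends only on the training columns. Conditionally on these columns, on $\mathcal E_m$, the products in~\eqref{Eq:Set} with $s=z$ are non-negative supermartingales started at one, as $t$ moves away from $z$. By Ville's maximal inequality,
\begin{equation}
\label{Eq:Cover}
\PP\bigl(\mathcal E_m\cap\{z\notin\cC_m(x)\}\bigr)\leq2/x.
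\end{equation}

Put $\hat J_m=-\frac12\log\{\hat R_0(\hat f)\hat R_1(\hat f)\}$, and let $s<s'$ belong to $\cC_m(x)$. Multiply the first inequality in~\eqref{Eq:Set} for $s'$, at $t=s$, by the second for $s$, at $t=s'$. The numerators cancel by~\eqref{Eq:Loss}, leaving
\begin{equation}
\label{Eq:Diam}
(s'-s)\hat J_m<\log x.
\end{equation}
Also by~\eqref{Eq:Loss}, $R_0(f)+R_1(f)\leq2-2J(f)$. On $\mathcal E_m$, for $\|f\|_w\leq1$, the inequality $\log y\leq y-1$ now gives
\[
-2\hat J_m\leq\hat R_0(f)+\hat R_1(f)-2\leq-2J(f)+8C_0\bigl(\|f\|_w+1/m\bigr).
\]
For $\|f\|_w>1$, the resulting bound on $\hat J_m$ follows from the case $f=0$, since $J(f)\leq\bar\E(|f|-f^2/2)\leq1/2$. If $m\geq n\tau/3$, then $\|f\|_w+L/m\leq3\pen(f)$. With $C_1=3(4C_0+1)$, we conclude that
\begin{equation}
\label{Eq:Jhat}
\hat J_m\geq J^*+L/m\quad\text{on }\mathcal E_m,\text{ for }m\in[n\tau/3,n\tau].
\end{equation}

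Consider the event on which $\mathcal E_m$ holds and $z\in\cC_m(e^L)$ for every power of two $m\leq n\tau$, and $z\in\cC_m(8/\delta)$ for the at most two such $m$ in $[n\tau/3,n\tau]$. By Lemma~\ref{Lem:Dev} and~\eqref{Eq:Cover}, it fails with probability at most
\[
(\log_2n)(2p+2\log_2n+2)e^{-L}+\delta/2\leq7pne^{-L}+\delta/2=\delta.
\]
On this event, the presence of $z$ in $\cC_m(e^L)$ prevents the loop from stopping while $m<n\tau/3$. For the power of two $m\in(n\tau/2,n\tau]$, the set $\cC_m(e^L)$ has diameter less than $m$, by~\eqref{Eq:Diam} and~\eqref{Eq:Jhat}. Its elements then satisfy $\min(s,n-s)<n\tau+m<3m$. The loop therefore stops at some $m\in[n\tau/3,n\tau]$. For this $m$, the set $\cC_m(8/\delta)$ contains $z$ and has diameter at most $\log(8/\delta)/J^*$. \qed

\subsection{Proof of Theorem~\ref{Thm:Rate}}

From now on we take $\sigma=1$ and $\bar\mu=0$, without loss of generality. For a random variable $U$, write $\|U\|^2=\bar\E U^2$ and $\|U\|_*^2=\E_*U^2$. Because the mechanism is the same under each law, the likelihood ratios of $(X,\omega)$, and of $(X,B,D)$, depend only on $S=v^\top X$. With $\ell=\tanh(\vartheta S/2)$,
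\begin{equation}
\label{Eq:LR}
\frac{d\bar\PP}{d\PP_*}=e^{-\vartheta^2/8}\cosh(\vartheta S/2),\qquad\frac{d\PP_1}{d\bar\PP}=1+\ell,\qquad\frac{d\PP_0}{d\bar\PP}=1-\ell.
\end{equation}
Hence
\begin{equation}
\label{Eq:J}
J(f)=\bar\E(f\ell)-\tfrac12\|f\|^2=\tfrac12\bigl(\|\ell\|^2-\|\ell-f\|^2\bigr).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{Thm:Rate}]
Let $b(x)=2\Phi(x/2)-1$, let $b_j=b(\theta_j)=\E_1\sgn X_j$ and let $\beta^2=\sum_jq_jb_j^2$. For $x\geq0$ we have $b(x)\geq x\phi(x/2)$, so $(b^2)'(x)\geq(x/\pi)e^{-x^2/4}$. Integrating, and then using the concavity of $1-e^{-x}$, we obtain
\begin{equation}
\label{Eq:b}
b_j^2\geq\frac2\pi\bigl(1-e^{-\theta_j^2/4}\bigr)\geq\frac2\pi v_j^2\bigl(1-e^{-\vartheta^2/4}\bigr).
\end{equation}
By Jensen's inequality and~\eqref{Eq:LR}, $\|\ell\|^2\leq1-(\bar\E\sqrt{1-\ell^2})^2=1-e^{-\vartheta^2/4}$. Thus $\beta^2\geq(2\bar q/\pi)\|\ell\|^2$, and so $\sqrt\lambda\,\|\ell\|\leq(1-\eta)\beta$.

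Put $g=\sum_jb_jh_{j,0}$ and $g^\circ=\sum_jb_jB_j\sgn X_j$. Under $\PP_1$ and $\PP_0$, the variable $g^\circ$ has means $\beta^2$ and $-\beta^2$, and variance at most $\beta^2$. Since $|g-g^\circ|\leq\sum_j|b_j|D_j$ almost surely, \eqref{Eq:Budget} gives $\|g-g^\circ\|\leq\sqrt\lambda\,\beta\leq\beta$. Therefore
\[
\bar\E(g\ell)\geq\beta^2-\sqrt\lambda\,\beta\|\ell\|\geq\eta\beta^2,\qquad\|g\|^2\leq4\beta^2(1+\beta^2).
\]
For $\alpha=\eta/\{4(1+\beta^2)\}$, it follows from~\eqref{Eq:J} that $J(\alpha g)\geq\alpha\eta\beta^2/2$.

By~\eqref{Eq:b}, $\beta^2$ is at least a universal multiple of $H$. We can therefore choose $C$ so that $k\zeta\leq\epsilon^2\eta^2\beta^2$ with $\epsilon=1/(40C_1)$. Using $r_j\leq q_j$, $|b_j|\leq1$ and $1+\beta^2\leq2k$, we find
\[
\pen(\alpha g)\leq\zeta+\alpha\bigl(\beta\sqrt{k\zeta}+k\zeta\bigr)\leq10\epsilon\alpha\eta\beta^2.
\]
Hence $J^*\geq\eta^2\beta^2/\{16(1+\beta^2)\}$, and Proposition~\ref{Prop:Oracle} completes the proof.
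\end{proof}

\subsection{Proof of Theorem~\ref{Thm:Hide}}

Both lower bounds rest on one construction. Let $W=(X,B)$. For $F\subseteq\cS$, let $W^F=(X^F,B)$ be obtained by reversing the signs of $X_j$ for $j\in F$. This map is an involution that preserves $\PP_*$. A probability kernel $\kappa(w,F)$ defines a mechanism: draw $F$ from $\kappa(W,\cdot)$, and set $D_j=B_j\one\{j\in F\}$. Under such a mechanism,
\begin{equation}
\label{Eq:Same}
(W,F)\text{ and }(W^F,F)\text{ produce the same observation }Y.
\end{equation}

For $c\geq0$, put $A^2=1-\bar q+\bar q\,e_2(c)$, so that $A^2\geq e_2(c)>0$, and define
\begin{equation}
\label{Eq:T}
t_j=\frac{v_j\{X_j-B_j\chi_c(X_j)\}}{A},\qquad T=T(W)=\sum_jt_j.
\end{equation}
Under $\PP_*$ the $t_j$ are independent and symmetric, with $|t_j|\leq|v_jX_j|/A$. Moreover $\E_*T^2=1$ and $\E_*T^4\leq3/A^4$. The next result reverses the sign of $T$ by reversing few coordinates.

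\begin{proposition}
\label{Prop:Reflect}
Fix $c\geq0$, and consider a sequence of problems with $\iota=\|v\|_\infty\to0$, with $\vartheta$ bounded and with $\bq$ arbitrary. There are probability kernels $\kappa_0$ such that, for $F\sim\kappa_0(W,\cdot)$:
\begin{enumerate}
\item[(i)] $\kappa_0(w,F)=\kappa_0(w^F,F)$ for all $w$ and $F$;
\item[(ii)] $T(W)+T(W^F)\to0$ in $\PP_*$-probability;
\item[(iii)] $\max_j\bar\PP(j\in F)\to0$, and
\[
\sup_{\|u\|_{2,\bq}\leq1}\bar\E\biggl(\sum_{j\in F}u_jB_j\biggr)^2\leq\frac{\bar q\,e_1(c)^2}{A^2}\|T\|^2+o(1).
\]
\end{enumerate}
\end{proposition}

\begin{proof}
We use one Metropolis--Hastings step \citep{hastings}. Let $\Delta=\iota^{1/4}$, and draw $s$ uniformly from $[T-\Delta,T+\Delta]$. Propose a set $F^\circ$ by including each $j\in\cS$ independently with probability $\gamma_j=(1-e^{-2st_j})_+$. Write $\Pi_s(W,\cdot)$ for its law, and $T'=T(W^{F^\circ})$. Set $F=F^\circ$ with probability
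\[
\one\{|s+T'|\leq\Delta\}\min\bigl(1,e^{s(T+T')}\bigr),
\]
and otherwise set $F=\emptyset$.

(i) Fix $w$ and $F\neq\emptyset$, and write $T=T(w)$ and $T'=T(w^F)$. The products $\Pi_{-s}(w^F,F)$ and $\Pi_s(w,F)$ have equal factors for $j\in F$. For $j\notin F$, the ratio of their factors is $\min(1,e^{2st_j})/\min(1,e^{-2st_j})=e^{2st_j}$. Since $2\sum_{j\notin F}t_j=T+T'$, we have $\Pi_{-s}(w^F,F)=e^{s(T+T')}\Pi_s(w,F)$. Thus
\[
\kappa_0(w,F)=\frac1{2\Delta}\int\one\{|s-T|\leq\Delta,\ |s+T'|\leq\Delta\}\min\bigl\{\Pi_s(w,F),\Pi_{-s}(w^F,F)\bigr\}\,ds.
\]
The substitution $s\mapsto-s$ proves (i). The case $F=\emptyset$ is trivial.

(ii) We have $T-T'=2\sum_{j\in F^\circ}t_j$ and $0\leq2(st_j)_+-\gamma_j\leq2s^2t_j^2$. Given $(W,s)$, therefore, $T-T'$ has variance at most $8|s|\sum_j|t_j|^3$, and mean within $4s^2\sum_j|t_j|^3$ of
\[
4s\sum_jt_j^2\one\{st_j>0\}.
\]
Under $\PP_*$ we have $s=O_P(1)$ and $\sum_j|t_j|^3=O_P(\iota)$. Each of $\sum_j(t_j)_+^2$ and $\sum_j(t_j)_-^2$ has mean $1/2$ and variance $O(\iota^2)$. Hence $T-T'=2s+O_P(\iota^{1/2})$, that is,
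\[
s+T'=T-s+o_P(\Delta).
\]
Since $T-s$ is uniform on $[-\Delta,\Delta]$, we have $|s+T'|\leq\Delta$ with probability tending to one. On this event $|T+T'|\leq2\Delta$. The acceptance probability therefore tends to one, and (ii) follows.

(iii) We work under either $\PP_0$ or $\PP_1$, and average at the end. We may take $u\geq0$, and replace $F$ by the larger set $F^\circ$. Given $B$, the variable $T$ is an odd, $(1/A)$-Lipschitz function of $X$, whose mean vector has norm $\vartheta/2$. By Gaussian concentration, $\E(s^4\mid B)=O(1)$ uniformly in $B$. As $\gamma_j\leq2|st_j|$, it follows that $\E(\gamma_j\mid B)=O(\iota)$ uniformly in $j$ and $B$. This proves the first claim.

Let $U_\pm=\sum_ju_jB_j(t_j)_\pm$. Then
\begin{equation}
\label{Eq:Cost}
\E\biggl\{\Bigl(\sum_{j\in F^\circ}u_jB_j\Bigr)^2\biggm|W,s\biggr\}\leq s^2\max(2U_+,2U_-)^2+\sum_ju_j^2B_j\gamma_j,
\end{equation}
and the last term has expectation $O(\iota)$. Put $G=\sum_ju_jB_j|v_j|$ and $V^2=\sum_ju_j^2B_j$. These satisfy $\E G\leq\sqrt{\bar q}$, $\mathrm{Var}\,G\leq\iota^2$ and $\E V^2\leq1$. Given $B$, each of $U_\pm$ is an $(\iota V/A)$-Lipschitz function of $X$. Also, since $|\E X_j|\leq\vartheta\iota/2$,
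\[
\E(2U_\pm\mid B)=G\{e_1(c)/A+O(\iota)\}.
\]
Gaussian concentration now gives $\E\{(2U_\pm-Ge_1(c)/A)^4\mid B\}=O(\iota^4)(G+V)^4$. By the conditional Cauchy--Schwarz inequality and the triangle inequality, the expectation of the first term in~\eqref{Eq:Cost} has square root at most
\[
\frac{e_1(c)}A\{\E(s^2G^2)\}^{1/2}+O(\iota)\leq\frac{e_1(c)}A\sqrt{\bar q}\,(\E s^2)^{1/2}+O(\iota).
\]
The last step uses $\E\{s^2(G-\E G)^2\}=O(\iota^2)$. All bounds are uniform in $u$, and $\E s^2=\E T^2+\Delta^2/3$, so (iii) follows.
\end{proof}

The reflection is only approximate. To make $Q_0$ and $Q_1$ exactly equal, we must also cancel the mass that it misses, at negligible cost.

\begin{proof}[Proof of Theorem~\ref{Thm:Hide}]
It suffices to take any sequence with $\|v\|_\infty\to0$ and $\vartheta\leq\vartheta_0$, and to prove the claim with $o(1)$ in place of $\epsilon$. Apply Proposition~\ref{Prop:Reflect} with $c=0$. Then $A=1$, $T=S$, $e_1(0)^2=2/\pi$ and $\|S\|^2=1+\vartheta^2/4$, and $\kappa_0$ does not depend on $B$.

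Let $\xi(x)=(2/\vartheta)\sinh(\vartheta v^\top x/2)$. By~\eqref{Eq:LR}, $\PP_1-\PP_0$ has density proportional to $\xi$ with respect to $\PP_*$. Note that $|\xi(X)|\geq|S|$ and $\|\xi\|_*=O(1)$. Call a non-negative kernel $\kappa$ \emph{balanced} if
\[
\xi(x)\kappa(x,F)=-\xi(x^F)\kappa(x^F,F)\quad\text{for all $F$ and almost all }x.
\]
A balanced probability kernel gives $Q_0=Q_1$. Indeed, for bounded $f$, the difference $\E_1f-\E_0f$ is proportional to $\sum_F\E_*\{\xi(X)\kappa(X,F)f(Y_F)\}$, where $Y_F$ is the observation produced by $(W,F)$. By~\eqref{Eq:Same}, each term changes sign under $X\mapsto X^F$, and so vanishes.

\emph{Step 1: balancing most of the mass.} The kernel
\[
\kappa_1(x,F)=\kappa_0(x,F)\,\one\{\xi(x)\xi(x^F)<0\}\min\bigl(1,|\xi(x^F)/\xi(x)|\bigr)
\]
is balanced, by (i). Put $\rem(x)=1-\sum_F\kappa_1(x,F)$. Under $\PP_*$ the variable $S$ is standard normal, so (ii) implies $\xi(X^F)/\xi(X)\to-1$ in probability. Hence $\E_*\rem\to0$. Call $\kappa_2$ a \emph{completion} if it is balanced and $\sum_F\kappa_2(x,F)=\rem(x)$.

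\emph{Step 2: a completion that is cheap in a given direction.} Call $\{x^F:F\subseteq\cS\}$ the orbit of $x$. We discard the null set of orbits on which $\xi$, or a coordinate in $\cS$, vanishes somewhere. Each remaining orbit is a copy of $\{-1,1\}^k$, on which $\PP_*$ is conditionally uniform. The sum of $\xi$ over an orbit is zero, since $\xi$ is odd. The sum of $\xi\kappa_1(\cdot,F)$ is also zero, by balance. Thus the mass $a(x)=|\xi(x)|\rem(x)$ has the same total on the parts $\{\xi>0\}$ and $\{\xi<0\}$ of every orbit.

Fix $u\in[0,\infty)^{\cS}$ with $\|u\|_2=1$, and process the sets $F$ in increasing order of $u(F)=\sum_{j\in F}u_j$. At step $F$, for every pair $\{x,x^F\}$ on which $\xi$ has opposite signs, subtract the smaller of the two current masses from both. Let $\kappa_2(x,F)$ be the amount subtracted at $x$, divided by $|\xi(x)|$. This kernel is measurable and balanced, and the two totals on each orbit remain equal throughout. At the end, no two points of opposite sign in an orbit both carry mass, so no mass remains. Hence $\kappa_2$ is a completion.

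Let $a_r$ be the mass left after all $F$ with $u(F)\leq r$ have been processed. In each orbit, the sets $\{a_r>0,\xi>0\}$ and $\{a_r>0,\xi<0\}$ are more than $r$ apart in the $u$-weighted Hamming distance. By Lemma~\ref{Lem:Cube}, the smaller one occupies a fraction at most $e^{-r^2/2}$ of the orbit. It carries half of the remaining mass, and $a_r\leq|\xi|$. The Cauchy--Schwarz inequality therefore gives $\E_*a_r\leq2\|\xi\|_*e^{-r^2/4}$. Since $a_r/|\xi|\leq\rem\leq1$,
\[
\E_*\frac{a_r}{|\xi|}\leq\PP_*\bigl(|S|\leq e^{-r^2/8}\bigr)+e^{r^2/8}\,\E_*a_r=O(e^{-r^2/8}).
\]
Now $a_r(x)/|\xi(x)|=\sum_{F:u(F)>r}\kappa_2(x,F)$, and $\|d\bar\PP/d\PP_*\|_*=O(1)$. So, for a constant $C'$ depending only on $\vartheta_0$,
\begin{equation}
\label{Eq:Cheap}
\bar\E\sum_F\kappa_2(X,F)u(F)^2\leq C'\int_0^\infty r\min\bigl(\E_*\rem,\ e^{-r^2/8}\bigr)^{1/2}dr=:\epsilon_n.
\end{equation}
Here $\epsilon_n$ does not depend on $u$, and $\epsilon_n\to0$ by dominated convergence.

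\emph{Step 3: one completion for all directions.} To each completion associate the matrix $M$ with entries $M_{jl}=\bar\E\sum_{F\ni j,l}\kappa_2(X,F)$, for $j,l\in\cS$. These matrices are positive semi-definite, have non-negative entries and form a convex set. For $y$ in the probability simplex on $\cS$, the function $\sum_{j,l}M_{jl}\sqrt{y_jy_l}$ is continuous, concave in $y$ and linear in $M$. Its maximum over $y$ is $\|M\|_{\mathrm{op}}$. The simplex is compact, so the minimax theorem \citep{sion} and~\eqref{Eq:Cheap} give
\[
\inf_M\|M\|_{\mathrm{op}}=\max_y\inf_M\sum_{j,l}M_{jl}\sqrt{y_jy_l}\leq\epsilon_n.
\]
Choose completions with $\|M\|_{\mathrm{op}}\to0$, and let $\kappa=\kappa_1+\kappa_2$. This is a balanced probability kernel, so $Q_0=Q_1$. The contribution of $\kappa_1\leq\kappa_0$ to~\eqref{Eq:Budget} and to $\bar\PP(D_j=1)$ is bounded by (iii). Since $B$ is independent of $(X,F)$, the kernel $\kappa_2$ contributes at most $\|M\|_{\mathrm{op}}\E\|u\circ B\|_2^2=\|M\|_{\mathrm{op}}\|u\|_{2,\bq}^2$ to the former, and at most $M_{jj}$ to the latter.
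\end{proof}

\subsection{Proof of Theorems~\ref{Thm:Exact} and~\ref{Thm:Self}}

When $\vartheta\to0$, it follows from~\eqref{Eq:LR} and the Cauchy--Schwarz inequality that
\begin{equation}
\label{Eq:Transfer}
\|U\|^2=\|U\|_*^2+o(1)\quad\text{whenever }\E_*U^4=O(1).
\end{equation}
The next result reduces both theorems to the problem of predicting $S$ from $Y$.

\begin{proposition}
\label{Prop:Reduce}
Assume~\eqref{Eq:Regime}, and fix $I\in(0,1]$.
\begin{enumerate}
\item[(a)] Suppose that $g\in\cF$ satisfies $\sum_{j=0}^p|g|_j=O(\sqrt k)$, and $\|S-g\|^2\leq1-I+o(1)$ uniformly over $\cK$. Then $\cR(\hat z,\cK)\leq\{4+o(1)\}\log(1/\delta)/(I\vartheta^2)$.
\item[(b)] If $\cI(K)\leq I+o(1)$, then $\cR^*(\{K\})\geq\{4-o(1)\}\log(1/\delta)/(I\vartheta^2)$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Let $f=\vartheta g/2$. Since $\|\ell-\vartheta S/2\|=O(\vartheta^3)$, \eqref{Eq:J} gives $J(f)\geq\{I-o(1)\}\vartheta^2/8$. Uniformly over $z\in\mathcal Z$ we have $k\zeta=o(\vartheta^2)$, so $\pen(f)=o(\vartheta^2)$. Now apply Proposition~\ref{Prop:Oracle}.

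(b) Let $\hat\ell=\bar\E(\ell\mid Y)$, so that $Q_1$ and $Q_0$ have densities $1\pm\hat\ell$ with respect to their average $\bar Q$. We have $|\hat\ell|<1$, $\bar\E\hat\ell=0$ and $\bar\E|\hat\ell|^r\leq\bar\E|\ell|^r=O(\vartheta^r)$ for each $r\geq1$. By~\eqref{Eq:LR},
\[
\bar\E\hat\ell^2=e^{-\vartheta^2/8}\,\E_*\frac{\E_*\{\sinh(\vartheta S/2)\mid Y\}^2}{\E_*\{\cosh(\vartheta S/2)\mid Y\}}\leq\frac{\vartheta^2}4\cI(K)+O(\vartheta^4).
\]
Thus $\alpha=\bar\E(1-\hat\ell^2)^{1/2}$ satisfies $-\log\alpha\leq\{I+o(1)\}\vartheta^2/8$. Let $\Lambda=\artanh\hat\ell$, and let $\tilde Q$ have density $\alpha^{-1}(1-\hat\ell^2)^{1/2}$ with respect to $\bar Q$, with expectation $\tilde\E$. Then $Q_1$ and $Q_0$ have densities $\alpha e^{\pm\Lambda}$ with respect to $\tilde Q$. Uniformly on $(-1,1)$,
\[
\sqrt{1-x^2}\,\artanh x=x+O(|x|^3),\qquad\sqrt{1-x^2}\,\artanh^2x=O(x^2).
\]
So $\tilde\E\Lambda=O(\vartheta^3)$ and $\tilde\E\Lambda^2=O(\vartheta^2)$.

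Fix $\epsilon\in(0,1)$, and let $d=\lfloor8(1-\epsilon)\log(1/\delta)/(I\vartheta^2)\rfloor$. With $\Lambda_1,\ldots,\Lambda_d$ independent copies of $\Lambda$ under $\tilde Q$, Jensen's inequality gives
\begin{align*}
\int\min(dQ_0^{\otimes d},dQ_1^{\otimes d})&=\alpha^d\,\tilde\E e^{-|\Lambda_1+\cdots+\Lambda_d|}\\
&\geq\alpha^d\exp\bigl\{-d|\tilde\E\Lambda|-(d\,\tilde\E\Lambda^2)^{1/2}\bigr\}\geq\delta^{1-\epsilon+o(1)}.
\end{align*}
This eventually exceeds $2\delta$. By~\eqref{Eq:Regime}, $d=o(n)$, so $\mathcal Z$ contains two points at distance $d$. The corresponding laws of the data differ in exactly $d$ columns, so no test between them has both error probabilities at most $\delta$. An estimator with $\cR(\tilde z,\{K\})<d/2$ would give such a test. Hence $\cR^*(\{K\})\geq d/2$ eventually, and $\epsilon$ was arbitrary.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm:Exact}]
Part (b) follows from Theorem~\ref{Thm:Hide}. For the upper bound in (a), fix $c\geq0$ and let $g=\sum_jv_j\omega_j\chi_c(X_j)$. Since $\omega_j\chi_c(X_j)=\frac12\int_{-c}^ch_{j,a}\,da$, we have $g\in\cF$ and $\sum_j|g|_j\leq c\sqrt k$. In the notation of~\eqref{Eq:T},
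\[
S-g=AT+\sum_jv_jD_j\chi_c(X_j).
\]
By~\eqref{Eq:Budget} and~\eqref{Eq:Transfer}, uniformly over $\cK$,
\[
\|S-g\|\leq A\|T\|+c\sqrt{\lambda\bar q}=\Psi(c)+o(1).
\]
We apply Proposition~\ref{Prop:Reduce}(a), and let $\Psi(c)$ approach its infimum, to obtain the upper bound on $\cR(\hat z,\cK)$. Moreover $1-\cI(K)\leq\|S-g\|_*^2\leq e^{\vartheta^2/8}\|S-g\|^2$, so $\liminf\inf_{K\in\cK}\cI(K)\geq I(\lambda,\rho)$.

By Proposition~\ref{Prop:Reduce}(b), it remains to find $K\in\cK$ with $\cI(K)\leq I(\lambda,\rho)+o(1)$. If $\lambda=0$, take $D=0$, which gives $\cI(K)=\bar q$. Otherwise let $c$ minimise $\Psi$. By Lemma~\ref{Lem:I},
\begin{equation}
\label{Eq:FOC}
\bar q\,e_1(c)^2/A^2\to\lambda.
\end{equation}
By Proposition~\ref{Prop:Reflect}(iii), the mechanism defined by $\kappa_0$ satisfies~\eqref{Eq:Budget} with $\lambda+o(1)$ in place of $\lambda$. Replace $F$ by $\emptyset$ on an independent event of suitable probability $o(1)$. This gives a mechanism $K\in\cK$, and preserves (i) and (ii).

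By (i), the pairs $(W,F)$ and $(W^F,F)$ have the same law under $\PP_*$. Together with~\eqref{Eq:Same}, this shows that
\[
\E_*(T\mid Y)=\tfrac12\E_*\{T(W)+T(W^F)\mid Y\}.
\]
The sum $T(W)+T(W^F)$ has bounded fourth moment and tends to zero in probability. Hence $\|\E_*(T\mid Y)\|_*\to0$. Next, since $\chi_c(x)\{x-\chi_c(x)\}=c(|x|-c)_+$, we have by~\eqref{Eq:FOC} that
\[
a:=\E_*(ST)=\frac{A^2+\bar q\,c\,e_1(c)}A\to\Psi(c).
\]
Writing $S=aT+(S-aT)$, where $\|S-aT\|_*^2=1-a^2$, we conclude that
\[
\cI(K)^{1/2}\leq a\|\E_*(T\mid Y)\|_*+\sqrt{1-a^2}\to I(\lambda,\rho)^{1/2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm:Self}]
Under $\PP_*$ the pairs $(X_j,\omega_j)$ are independent. So $\E_*(S\mid Y)=\sum_jv_j\hat X_j$, where $\hat X_j=\omega_jX_j+(1-\omega_j)x_j^\circ$ and $x_j^\circ=\E_*(X_j\mid\omega_j=0)$, taken to be zero if $q_j=1$. Thus $\cI(K)=\sum_jv_j^2\E_*\hat X_j^2$. The $y$-quantile of $|X_j|$ is at least $y\sqrt{\pi/2}$, so
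\[
\E_*\hat X_j^2\geq\E_*(\omega_jX_j^2)\geq\int_0^{q_j}\frac\pi2y^2\,dy=\frac\pi6q_j^3.
\]
If $\omega_j=\one\{X_j\leq a\}$, then $\E_*\hat X_j^2=\Phi(a)-a\phi(a)+\phi(a)^2/\Phi(-a)\geq\Phi(a)=q_j$, because $\phi(a)\geq a\Phi(-a)$. Censoring on the other side is symmetric.

For the last claim, we may pass to a subsequence along which $\cI(K)\to I>0$. The lower bound is Proposition~\ref{Prop:Reduce}(b). For the upper bound, fix $c$ and let $g=\sum_jv_j\{\chi_c(\hat X_j)-\E_*\chi_c(\hat X_j)\}$. We have $\chi_c(\hat X_j)=\omega_j\chi_c(X_j)+(1-\omega_j)\chi_c(x_j^\circ)$ and $\omega_j=h_{j,-\infty}$. Hence $g\in\cF$, with $\sum_{j=0}^p|g|_j\leq4c\sqrt k$. By orthogonality and Jensen's inequality,
\[
\|S-g\|_*^2\leq1-\cI(K)+\sum_jv_j^2\,\E_*(|\hat X_j|-c)_+^2\leq1-\cI(K)+e_2(c).
\]
As $\E_*g^4=O(1)$, we may use~\eqref{Eq:Transfer} and Proposition~\ref{Prop:Reduce}(a). Finally let $c\to\infty$.
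\end{proof}

\appendix
\section{Auxiliary lemmas and proofs}

\begin{lemma}
\label{Lem:Dev}
Let $m\leq n\tau$ be a power of two. Put $w_j=m^{-1}\sqrt{L(2mr_j+L)}$ and $\|f\|_w=\sum_{j=0}^pw_j|f|_j$. There is a universal constant $C_0\geq2$, and an event $\mathcal E_m$ determined by the training columns, of probability at least $1-(2p+2\log_2n)e^{-L}$, on which:
\begin{enumerate}
\item[(a)] $\|f\|_w/2\leq\|f\|_{\hat w}\leq2\|f\|_w$ for all $f\in\cF$;
\item[(b)] for all $f$ with $\|f\|_w\leq1$, each of the two sample averages in~\eqref{Eq:Risks} is within $C_0(\|f\|_{\hat w}+1/m)$ of its expectation.
\end{enumerate}
\end{lemma}

\begin{proof}
For $j\in[p]$, the count $N_j$ is a sum of independent Bernoulli variables, with mean $n_j=2mr_j$. By the Chernoff and Bernstein inequalities, with probability at least $1-2e^{-L}$,
\[
-\sqrt{2n_jL}\leq N_j-n_j\leq\sqrt{2n_jL}+L.
\]
Then $(N_j+L)/(n_j+L)\in[1/4,4]$, which proves (a).

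For (b), take either training sample. Let $\Gamma(b)$ be the supremum of the absolute deviation over $\|f\|_w\leq b$; by bounded pointwise approximation, a countable class suffices. Write $\|U\|_{(L)}=(\E|U|^L)^{1/L}$, and let $\varepsilon_t$ be independent random signs. The contraction inequality \citep[Theorem~4.12]{lt} states that applying a 1-Lipschitz function vanishing at zero to each coordinate increases $\|\sup_{x\in\mathcal X}|\sum_t\varepsilon_tx_t|\|_{(L)}$ by a factor of at most two, for bounded $\mathcal X\subseteq\R^m$. Applying this to $(\varphi-1)/2$ after symmetrisation, we get
\[
\|\Gamma(b)\|_{(L)}\leq8b\,\Bigl\|\max_{0\leq j\leq p}\frac{V_j}{mw_j}\Bigr\|_{(L)},\qquad V_j=\sup_a\Bigl|\sum_t\varepsilon_th_{j,a}(Y_t)\Bigr|.
\]
Given the data, order the observed entries of row $j$. Then $V_j$ is at most three times the largest absolute partial sum of at most $N_j$ random signs. Doob's and Khintchine's inequalities give $\|V_j\|_{(L)}\leq6\sqrt L\,\|N_j\|_{(L)}^{1/2}$. From $\E e^{N_j}\leq e^{2n_j}$ we get $\|N_j\|_{(L)}\leq2n_j+L$, so $\|V_j\|_{(L)}\leq9mw_j$. The same bound holds for $j=0$. Since $(p+1)^{1/L}\leq e$, it follows that $\|\Gamma(b)\|_{(L)}\leq72eb$.

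By Markov's inequality, $\Gamma(b)\leq72e^2b$ with probability at least $1-e^{-L}$. Apply this to both samples, and to the at most $\log_2n$ values $b=1/m,2/m,4/m,\ldots,1$. The deviation at any $f$ with $\|f\|_w\leq1$ is then at most $144e^2(\|f\|_w+1/m)$. By (a), we may take $C_0=288e^2$.
\end{proof}

\begin{lemma}
\label{Lem:Cube}
Give $\{-1,1\}^k$ the uniform measure $P$ and the distance $d_u(x,y)=\sum_ju_j\one\{x_j\neq y_j\}$, where $u\geq0$ and $\|u\|_2=1$. If two subsets $U$ and $V$ are more than $r$ apart, then $\min\{P(U),P(V)\}\leq e^{-r^2/2}$.
\end{lemma}

\begin{proof}
We may assume that both sets are non-empty. Let $a$ be the mean of $d_u(\cdot,U)$. The bounded differences inequality \citep{mcdiarmid} gives $P(U)\leq e^{-2a^2}$ and $P(V)\leq e^{-2(r-a)_+^2}$. One of $a$ and $r-a$ is at least $r/2$.
\end{proof}

\begin{lemma}
\label{Lem:I}
We have $I(0,\rho)=\rho$, and $I(\lambda,\rho)=0$ for $\lambda\geq2\rho/\pi$. If $0<\lambda<2\rho/\pi$, then $I(\lambda,\rho)>0$, and $\Psi$ has a minimiser $c\in(0,\infty)$, which satisfies
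\[
\frac{\rho\,e_1(c)^2}{1-\rho+\rho\,e_2(c)}=\lambda.
\]
\end{lemma}

\begin{proof}
For $\lambda=0$, let $c\to\infty$. In general, the first term of $\Psi(c)$ is the $L^2$ norm of $(|G|-cB')_+$, where $G\sim\mathcal N(0,1)$ and $B'\sim\mathrm{Bern}(\rho)$ are independent. So $\Psi$ is convex. Since $e_2'=-2e_1$,
\[
\Psi'(c)=\sqrt{\lambda\rho}-\frac{\rho\,e_1(c)}{\sqrt{1-\rho+\rho\,e_2(c)}}.
\]
Now $\Psi(0)=1$ and $\Psi'(0)=\sqrt{\lambda\rho}-\rho\sqrt{2/\pi}$, while $\Psi(c)\to\infty$ as $c\to\infty$ if $\lambda>0$. The claims follow.
\end{proof}

\end{document}
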